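# Ergodicity and Chaos in Exchange Economies with State-Action-Dependent Discounting

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Uzawa discounting is used to make the long run independent of initial wealth. We ask whether it does so for efficient allocations under aggregate risk. The economy has one good, any number of agents and a finite-state Markov endowment, and preferences satisfy curvature conditions that cover the usual specification. We prove that the Pareto weights are geometrically ergodic if an explicit coexistence inequality holds, some exogenous state can repeat and admits an interior steady state, and discount factors receive shocks with a density, however small. The key is a Lyapunov function showing that the risky steady state is globally stable. With two agents, the coexistence inequality alone makes the paths from any two initial weights merge. With three agents, the repeating state cannot be dispensed with: for suitable preferences and a periodic endowment, the weights approximately follow any prescribed continuous interval map. There can then be chaos, or any finite number of stationary distributions.

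*Keywords:* Dynamic programming, Endogenous discounting, Pareto weights, Ergodicity, Risky steady state, Chaos

## 1. INTRODUCTION

With constant discount factors, the most patient household eventually owns the economy (Ramsey, 1928; Becker, 1980). If markets are complete and households are equally patient, initial inequality lasts forever. The standard remedy, due to Uzawa (1968), lets impatience rise with consumption, so that the rich run down their wealth and the poor build theirs up. Open economy macroeconomics adopts these preferences to obtain a stationary equilibrium that does not depend on where the economy starts (Mendoza, 1991; Schmitt-Grohé and Uribe, 2003; Bodenstein, 2011).

Yeh (2024) develops dynamic programming for discount factors that depend on both states and actions, with Uzawa preferences under stochastic discounting as a leading application. Peng et al. (2026) give a more general theory. These papers show that optimal policies exist and can be computed. They leave open whether the optimal policy delivers the stationarity for which the preferences were adopted. For economies with many agents, stability theorems are available under certainty. Under aggregate risk with three or more agents, we know of no global result. The state is then multidimensional, and its law of motion need be neither order preserving nor contractive.

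This paper answers the question for efficient allocations in a one-good exchange economy with a finite-state Markov endowment. Agents may differ in preferences, beliefs and discount shocks. The state variable is the vector of Pareto weights, which indexes the distribution of wealth when markets are complete. Throughout we impose curvature conditions on preferences and require one allocation to be eventually discounting (Condition 2.1).

Our main result, Theorem 4.1, states that the weights converge in distribution to a unique limit, at a geometric rate and from every initial condition. It allows any number of agents and places no bound on the size of endowment risk. It needs three assumptions:

1. Differences in exogenous patience and in the accuracy of beliefs satisfy an explicit coexistence inequality. The inequality is also necessary when discount factors are exponential in consumption.
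2. Some exogenous state can follow itself, and discount factors can be equalized in that state at positive consumption levels.
3. Discount factors receive shocks with a density. The shocks may be arbitrarily small.

The central step concerns the risky steady state, the point at which the economy rests when agents expect shocks but the same state keeps occurring. Theorem 3.1 shows that, whenever discount factors can be equalized, this point is unique, minimizes a convex function, and attracts every initial distribution of weights. The convex function is built from the planner's value function, but the argument uses only its qualitative properties. It therefore applies whatever risks the agents anticipate.

We then locate the limits of the stabilizing mechanism. With two agents, the coexistence inequality alone implies that paths from different initial weights merge almost surely (Theorem 4.2). With three agents this is false. Theorem 5.1 takes any continuous map of an interval and constructs three Uzawa agents and a periodic endowment such that the weights approximately follow that map from one cycle to the next. Preferences are time invariant, and the discount factors per period are as close to one as desired. Increasing impatience is thus compatible with chaos, and with many stationary distributions even in the presence of discount shocks.

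We do not treat capital or incomplete markets. We also do not settle whether the density assumption can be removed from Theorem 4.1(c) when there are three or more agents.

*Related literature.* Under certainty, Lucas and Stokey (1984) prove uniqueness of the interior stationary point with many consumers, and global stability for a two-person exchange economy. Benhabib et al. (1988) and Epstein (1987a) study local stability with many agents. Epstein (1987b) obtains global turnpike theorems in continuous time, also under certainty. Under risk, Epstein (1983) axiomatizes the preferences used here and proves stability of a one-agent growth model with independent shocks. Kan (1995) develops the recursion for Pareto weights with stochastic recursive utility.

Long-run allocations under other recursive preferences are studied by Anderson (2005), Colacito et al. (2019) and Borovička (2020). Sandroni (2000) and Blume and Easley (2006) characterize survival under constant discounting, and our coexistence inequality is written in terms of their survival index. The risky steady state was popularized by Coeurdacier et al. (2011). Theorem 5.1 is in the spirit of Boldrin and Montrucchio (1986), who generate arbitrary dynamics from the technology of a multisector model. Our economy has one good and no technology.

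Stochastic stability in economics usually rests on monotonicity (Hopenhayn and Prescott, 1992; Kamihigashi et al., 2026). We use a drift condition and a globally attracting state instead, following the general scheme of Meyn and Tweedie (2009). The drift argument adapts the workload functions of queueing theory. The Lyapunov function was suggested by the analysis of Bregman proximal algorithms (Chen and Teboulle, 1993). Eventual discounting comes from Stachurski and Zhang (2021) and Yeh (2024).

Section 2 describes the economy and the planner's dynamic program. Section 3 treats the risky steady state, Section 4 ergodicity, and Section 5 periodic endowments. The appendix contains all proofs.

## 2. EFFICIENT ALLOCATIONS WITH ENDOGENOUS DISCOUNTING

**2.1. Preliminary.** There are $n\ge2$ agents. Products, quotients, exponentials and logarithms of vectors are taken coordinatewise, and $c\gg0$ means that every coordinate is positive. For $\lambda\gg0$, write
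$$|\lambda|:=\sum_i\lambda_i,\qquad [\lambda]:=\big(\log(\lambda_i/\lambda_n)\big)_{i<n}\in\mathbb R^{n-1}.$$
The maximum norm is $\|\cdot\|$, and $\rho$ denotes the spectral radius.

**2.2. The Economy.** Let $\{Z_t\}$ be an irreducible Markov chain on a finite set $\mathsf Z$, with transition matrix $P$ and stationary distribution $\pi$. The endowment is $y(Z_t)>0$, and $\bar y:=\max_z y(z)$. An *allocation* is a process $c_t$, adapted to the shocks, with values in
$$\Gamma(Z_t):=\Big\{c\in\mathbb R^n_+:\sum_i c_i=y(Z_t)\Big\}.$$
The *discount shocks* $\{\xi_t\}_{t\ge1}$ are IID copies of a random vector $\xi$ with compact support in $(0,\infty)^n$, and they are independent of $\{Z_t\}$. They may be constant. Given $b:\mathsf Z^2\to(0,\infty)^n$, put $\theta_{t+1}:=\xi_{t+1}b(Z_t,Z_{t+1})$. Agent $i$ has lifetime utility
$$U_i:=\mathbb E\sum_{t=0}^\infty\Big(\prod_{s=0}^{t-1}\theta_{i,s+1}\,\beta_i(c_{is})\Big)u_i(c_{it}).$$
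The factor $b_i$ carries both state-dependent discounting and the likelihood ratio of subjective beliefs. We write $\beta(c):=(\beta_i(c_i))_i$, and similarly for other lists of functions. The following condition is in force throughout.

**Condition 2.1.** For each agent $i$:

- (i) $u_i$ is $C^1$ on $(0,\bar y]$, $u_i<0<u_i'$, $u_i'(0+)=\infty$, and $\log(-u_i)$ is convex. We set $u_i(0):=u_i(0+)\ge-\infty$.
- (ii) $\beta_i$ is positive and $C^1$ on $[0,\bar y]$, $\beta_i'<0$, and $\log\beta_i$ is convex.
- (iii) $A_i:=u_i'/|\beta_i'|$ is strictly decreasing on $(0,\bar y]$.

In addition:

- (iv) There are $\bar c(z)\in\Gamma(z)$ with $\bar c(z)\gg0$ such that $\rho(L_i)<1$ for all $i$, where $L_i(z,z'):=\beta_i(\bar c_i(z))\,b_i(z,z')P(z,z')\,\mathbb E\xi_i$.

Parts (i) and (ii) are essentially the assumptions of Epstein (1983). Part (iii) strengthens his requirement that $u_i'/\beta_i$ be nonincreasing. Part (iv) asks for eventual discounting along a single allocation.

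**Example 2.1** (Uzawa Time Preferences). Let $u_i(c)=c^{1-\gamma_i}/(1-\gamma_i)$ and $\beta_i(c)=(1+c)^{-\psi_i}$, with $0<\psi_i\le\gamma_i-1$. Then (i)–(iii) hold, since $A_i$ is proportional to $c^{-\gamma_i}(1+c)^{1+\psi_i}$. Let $b_i(z,z')=d(z)$ and $\mathbb E\xi_i=1$. Part (iv) holds if the matrix $d(z)P(z,z')$ has spectral radius at most one. This is the specification in Example 3.4 of Yeh (2024), except that consumption need not be bounded away from zero. $\square$

**2.3. Dynamic Programming.** An allocation is *efficient* with initial weights $\lambda\gg0$ if it minimizes the *loss* $-\sum_i\lambda_iU_i$. Let $J(\lambda,z)$ be the minimal loss when $Z_0=z$. Define
$$k_i:=-u_i,\qquad h_i:=\log\frac{\beta_i(0)}{\beta_i},\qquad G(\mu,z):=\mathbb E_zJ(\mu\theta_1,Z_1).$$
Each $h_i$ is concave and strictly increasing, with $h_i(0)=0$.

After normalizing $|\lambda|=1$, the planner faces a Markov decision process with the state-action-dependent discount factor $|\lambda\theta\beta(c)|$. A policy that starves an agent need not be eventually discounting. The next lemma therefore relies on the sign of the rewards, as in Strauch (1966).

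**Lemma 2.1.** *The following statements hold.*

- (a) *$G(\cdot,z)$ is differentiable, strictly increasing in each coordinate and homogeneous of degree one, and $\ell\mapsto\log G(e^\ell,z)$ is convex. There are constants $0<m\le M$ with $m|\mu|\le G(\mu,z)\le M|\mu|$.*
- (b) *The Bellman equation*
$$J(\lambda,z)=\min_{c\in\Gamma(z)}\big\{\lambda\cdot k(c)+G(\lambda\beta(c),z)\big\}\tag{1}$$
*holds. Its minimizer $\sigma(\lambda,z)$ is unique, strictly positive, and a continuous function of $[\lambda]$. With $c=\sigma(\lambda,z)$ and $\mu=\lambda\beta(c)$,*
$$\mu_i\,h_i'(c_i)\big(A_i(c_i)+\partial_iG(\mu,z)\big)\quad\text{is the same for all }i.\tag{2}$$
- (c) *The efficient allocation is unique. It is given by $c_t=\sigma(\lambda_t,Z_t)$, where $\lambda_0=\lambda$ and $\lambda_{t+1}=\lambda_t\theta_{t+1}\beta(c_t)$.*

Let $X_t:=[\lambda_t]$, and for $x=[\lambda]$ let $\Phi(x,z):=[\lambda\beta(\sigma(\lambda,z))]$. Then
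$$X_{t+1}=\Phi(X_t,Z_t)+[\theta_{t+1}].\tag{3}$$
Thus $(X_t,Z_t)$ is a Feller chain on $\mathbb R^{n-1}\times\mathsf Z$, and its current value determines consumption. We denote its kernel by $Q$.

## 3. GLOBAL STABILITY OF THE RISKY STEADY STATE

Fix $z\in\mathsf Z$ and $\theta\gg0$. If these values are realized in every period, the weights follow
$$F(x):=\Phi(x,z)+[\theta].$$
Agents still expect the shocks to change, so $F$ is not the law of motion of a deterministic economy. A fixed point of $F$ is a *risky steady state*.

We call $(z,\theta)$ *balanced* if there is $c^*\in\Gamma(z)$ with $c^*\gg0$ such that $\theta_i\beta_i(c_i^*)$ is the same for all $i$. This is the usual condition for an interior steady state under certainty. By the intermediate value theorem, it holds whenever $\theta_i\beta_i(0)$ is the same for all $i$.

Given a balanced pair, let $q_i$ be proportional to $1/h_i'(c_i^*)$ with $\sum_iq_i=1$, and define
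$$H(\mu):=\sum_iA_i(c_i^*)\mu_i+G(\mu,z),\qquad \Lambda(\lambda):=\log H(\lambda/\theta)-\sum_iq_i\log\lambda_i.$$
By homogeneity, $\Lambda$ depends only on $x=[\lambda]$.

**Theorem 3.1.** *If Condition 2.1 holds and $(z,\theta)$ is balanced, then*

- (a) *$\Lambda$ is strictly convex in $x$ and has a unique minimizer $x^*$,*
- (b) *$F(x^*)=x^*$, and $\Lambda(F(x))<\Lambda(x)$ for all $x\ne x^*$, and*
- (c) *$F^t(x)\to x^*$ as $t\to\infty$, uniformly on compact sets.*

The function $\Lambda$ compares a loss, which is bounded below by a weighted sum of the Pareto weights, with their geometric mean. The planner could always choose $c^*$, so the loss grows by at most the common discount factor. Since each $\log\beta_i$ is convex, the geometric mean grows by at least that factor.

## 4. ERGODICITY

**4.1. Assumptions.** Define the *survival index* $a_i$ and the average slope $\delta_i$ by
$$a_i:=\log\beta_i(0)+\mathbb E_\pi\log\theta_{i,1},\qquad \delta_i:=h_i(\bar y)/\bar y,$$
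where $\mathbb E_\pi$ means that $Z_0$ has distribution $\pi$. Let $\underline a:=\min_ia_i$.

**Assumption 4.1.** $\sum_i(a_i-\underline a)/\delta_i<\sum_z\pi(z)y(z)$.

**Assumption 4.2.** There are $z^\circ\in\mathsf Z$ with $P(z^\circ,z^\circ)>0$ and $\xi^\circ$ in the support of $\xi$ such that $(z^\circ,\xi^\circ b(z^\circ,z^\circ))$ is balanced.

**Assumption 4.3.** On some neighborhood of $[\xi^\circ]$, the law of $[\xi]$ dominates a positive multiple of Lebesgue measure.

Assumption 4.1 says that the average endowment suffices to make every agent as impatient as the one with the lowest index. Assumption 4.3 places no lower bound on the size of the shocks.

**4.2. Main Result.**

**Theorem 4.1.** *Let Condition 2.1 and Assumption 4.1 hold.*

- (a) *$Q$ has a stationary distribution. There is $\kappa>0$ such that $\sup_t\mathbb E\,e^{\kappa\|X_t\|}<\infty$ from every initial state.*
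- (b) *If Assumption 4.2 also holds, then any two efficient allocations driven by the same shocks satisfy $\liminf_t\|X_t-\tilde X_t\|=0$ almost surely.*
- (c) *If Assumptions 4.2 and 4.3 also hold, then the stationary distribution $\nu$ is unique. There are $C<\infty$ and $r<1$ such that, for all $x$, $z$ and $t$,*
$$\|Q^t((x,z),\cdot)-\nu\|_{TV}\le Ce^{C\|x\|}r^t.$$

Under (c), the joint distribution of all agents' consumption has a limit that does not depend on initial weights, and every agent consumes a positive amount in the limit. The next result shows that Assumption 4.1 is exact for exponential discount functions.

**Proposition 4.1.** *If $Q$ has a stationary distribution, then under it $h_i(\mathbb Ec_{it})>a_i-\underline a$ for every $i$. In particular, if every $\log\beta_i$ is affine, then a stationary distribution exists if and only if Assumption 4.1 holds.*

**Example 4.1** (Uzawa Time Preferences, Continued). In Example 2.1, let the coordinates of $\xi$ be independent and uniform on $[1-\zeta,1+\zeta]$, for any $\zeta\in(0,1)$. The survival indices are equal, and every state is balanced with $\xi^\circ=(1,\dots,1)$. Theorem 4.1(c) therefore applies as soon as $P$ has one positive diagonal entry. $\square$

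**Example 4.2** (Heterogeneous Beliefs). In Example 4.1, take $d\equiv1$, and let agent $i$ believe in a matrix $P_i$ with the same zeros as $P$. Then $b_i=P_i/P$ on possible transitions. Up to a common constant, $a_i=-e_i$, where $e_i$ is the relative entropy rate of $P$ with respect to $P_i$. Assumption 4.1 becomes
$$\sum_i\big(\max_je_j-e_i\big)/\delta_i<\sum_z\pi(z)y(z).$$
Assumption 4.2 holds if the numbers $P_i(z^\circ,z^\circ)$ are positive and close enough to one another. Agents with less accurate beliefs then keep a stationary share of consumption. Under a common constant discount factor they would vanish. $\square$

**4.3. Two Agents.** With two agents, neither a repeating state nor discount shocks are needed.

**Theorem 4.2.** *Let $n=2$, and let Condition 2.1 and Assumption 4.1 hold. For any two efficient allocations driven by the same shocks, $|X_t-\tilde X_t|$ decreases to zero almost surely. The stationary distribution is unique.*

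## 5. PERIODIC ENDOWMENTS AND ARBITRARY DYNAMICS

We now take $n=3$, so that $X_t=(\log(\lambda_{1t}/\lambda_{3t}),\log(\lambda_{2t}/\lambda_{3t}))$. Call an economy *seasonal* if $b\equiv1$, the numbers $\beta_i(0)$ are equal, and $Z_t$ runs through a deterministic cycle. We start the cycle at date $0$.

**Theorem 5.1.** *Let $\varphi:[-1,1]\to[-1,1]$ be continuous and let $\eta>0$. There is a seasonal three-agent economy with a cycle of some length $6N$ and $\xi\equiv1$ that satisfies Condition 2.1, has $1-\eta<\beta_i<1$ on $[0,\bar y]$, and has the following property. If $X_0=(x_1,x_2)\in[-1,1]^2$, then*
$$X_{6N}\in(-1,1)^2\qquad\text{and}\qquad\big\|X_{6N}-(\varphi(x_2),\varphi(x_2))\big\|<\eta.\tag{4}$$
*Property (4) continues to hold, for every realization, if $\xi$ is given any law supported close enough to $(1,1,1)$. If the lower bound on $\beta_i$ is not required, one can take $N=1$.*

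**Corollary 5.1.** *The following statements hold.*

- (a) *For every $K\in\mathbb N$, some three-agent economy satisfies all the hypotheses of Theorem 4.1(c) except $P(z^\circ,z^\circ)>0$ and has at least $K$ distinct stationary distributions.*
- (b) *In some three-agent economy with no risk that satisfies Condition 2.1 and Assumption 4.1, the map $X_0\mapsto X_{6N}$ sends $[-1,1]^2$ into itself and has topological entropy at least $\log2$ there.*

The mechanism needs a third agent. Suppose agents 1 and 2 compete for a coming lean season, while agents 1 and 3 share the current harvest. A higher weight on agent 2 worsens the prospects of agent 1. She then values impatience more, consumes more of the harvest, and loses weight. This response can be any decreasing function. Composing two such responses and averaging produces any Lipschitz map.

These economies are not calibrated. The endowment varies over many orders of magnitude, and discounting over a whole cycle is heavy.

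## APPENDIX A. APPENDIX

We use the following form of Harris' theorem (Hairer and Mattingly, 2011, Theorem 1.2).

**Theorem A.1.** *Let $\mathcal P$ be a Markov kernel, and let $V\ge0$ satisfy $\mathcal PV\le\gamma V+D$ with $\gamma\in(0,1)$. Suppose that for some $R>2D/(1-\gamma)$ there are $\alpha>0$ and a probability measure $\nu_0$ such that $\mathcal P(x,\cdot)\ge\alpha\nu_0$ whenever $V(x)\le R$. Then $\mathcal P$ has a unique stationary distribution $\nu$, and $\|\mathcal P^t(x,\cdot)-\nu\|_{TV}\le C(1+V(x))r^t$ for some $C<\infty$ and $r<1$.*

### A.1. Proofs in Section 2.

*Proof of Lemma 2.1.* Let $J_N$ be the minimal loss over the first $N$ periods. Backward induction gives $J_0=0$ and
$$J_{N+1}(\lambda,z)=\min_{c\in\Gamma(z)}\big\{\lambda\cdot k(c)+\mathbb E_zJ_N(\lambda\beta(c)\theta_1,Z_1)\big\}.$$
As an infimum of linear functions with nonnegative coefficients, $J_N(\cdot,z)$ is nondecreasing, concave and homogeneous of degree one.

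For $N\ge1$, the function $J_N(e^\ell,z)$ is log-convex in $\ell$. Indeed, by induction the expression in braces is log-convex in $(\ell,c)$. This uses the log-convexity of $k_i$ and $\beta_i$, the monotonicity of $J_N$, and the fact that sums and integrals preserve log-convexity. Minimizing over $c$ also preserves it.

The sequence $J_N$ increases to a limit $J_\infty$ with the same properties. The first period alone gives $J_\infty\ge|\lambda|\min_ik_i(\bar y)$. The allocation $\bar c$ of Condition 2.1(iv) bounds $J_\infty$ above by a constant times $|\lambda|$. Being finite and concave, $J_\infty$ is locally Lipschitz on $\{\lambda\gg0\}$. By Dini's theorem the convergence is locally uniform, so $J_\infty$ solves the Bellman equation.

Each $k_i$ is log-convex and strictly decreasing, hence strictly convex. The minimizer $\sigma$ is therefore unique. It is strictly positive because $k_i'(0+)=-\infty$. It depends only on $[\lambda]$ by homogeneity, and continuously so by uniqueness.

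Iterating the Bellman equation along $\sigma$ and dropping the nonnegative terminal term shows that $\sigma$ has loss at most $J_\infty$. Every allocation has loss at least $J_N$ for all $N$. Hence $J=J_\infty$ and $\sigma$ is optimal. Suppose two optimal allocations first differ, with positive probability, at date $t$. Every term of the loss is convex in the allocation, and the date-$t$ term is strictly convex in $c_t$. Their average would then be strictly better, which proves (c).

The function $G$ inherits concavity, homogeneity, log-convexity and the bounds from $J$. It is strictly increasing because raising $\lambda_i$ by $\tau$ raises $J$ by at least $\tau k_i(\bar y)$. At each point, $G(e^\ell,z)$ is touched from below by an affine function of $\ell$, by convexity in $\ell$. It is touched from above by an affine function of $e^\ell$, by concavity in $\mu$. Hence it is differentiable. Finally, (2) is the first-order condition for (1), since $\lambda_iu_i'=\mu_ih_i'A_i$ and $\lambda_i|\beta_i'|=\mu_ih_i'$. $\square$

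### A.2. Proofs in Section 3.

*Proof of Theorem 3.1.* Write $A_i^*:=A_i(c_i^*)$, and let $\beta^*$ be the common value of $\theta_i\beta_i(c_i^*)$.

*Step 1: convexity.* In the variable $\ell=\log\lambda$, the function $H(\lambda/\theta)$ is the sum of the log-convex function $G(e^\ell/\theta,z)$ and $\sum_iA_i^*e^{\ell_i}/\theta_i$. The latter is strictly log-convex along every direction other than $(1,\dots,1)$. By Hölder's inequality, $\Lambda$ is strictly convex in $x$. Also $\Lambda\ge\text{const}+\max_i\ell_i-q\cdot\ell$, which tends to infinity with $\|x\|$ because $q\gg0$. This proves (a).

*Step 2: descent.* The derivative of $k_i-A_i^*\beta_i$ is $|\beta_i'|(A_i^*-A_i)$. By Condition 2.1(iii), this function has a strict minimum at $c_i^*$. That is,
$$k_i(c_i)-k_i(c_i^*)\ge A_i^*\big(\beta_i(c_i)-\beta_i(c_i^*)\big),\tag{5}$$
with equality only at $c_i=c_i^*$.

Let $c=\sigma(\lambda,z)$ and $\lambda'=\theta\lambda\beta(c)$. Since $c^*$ is feasible in (1),
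$$\lambda\cdot k(c)+G(\lambda\beta(c),z)\le\lambda\cdot k(c^*)+G(\lambda\beta(c^*),z).$$
Combining this with (5) gives
$$H(\lambda'/\theta)=H(\lambda\beta(c))\le H(\lambda\beta(c^*))=\beta^*H(\lambda/\theta),\tag{6}$$
and the inequality is strict unless $c=c^*$.

Next, $h_i$ is concave, $q_ih_i'(c_i^*)$ does not depend on $i$, and $\sum_i(c_i-c_i^*)=0$. Hence
$$\sum_iq_i\log\frac{\lambda_i'}{\lambda_i}=\log\beta^*-\sum_iq_i\big(h_i(c_i)-h_i(c_i^*)\big)\ge\log\beta^*.\tag{7}$$
By (6) and (7), $\Lambda(F(x))\le\Lambda(x)$, with strict inequality unless $\sigma(\lambda,z)=c^*$.

*Step 3: the case of equality.* At $x^*$ the value of $\Lambda$ cannot fall. So $\sigma=c^*$ there, and $F(x^*)=x^*$.

Conversely, suppose $\sigma(\lambda,z)=c^*$, and put $\mu=\lambda\beta(c^*)=\beta^*\lambda/\theta$. By (2), the numbers $\mu_i\partial_iH(\mu)$ are proportional to $q_i$. Euler's identity gives $\mu_i\partial_iH(\mu)/H(\mu)=q_i$. Thus the gradient of $\Lambda$ in $\ell$ vanishes, and $x=x^*$. This proves (b).

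*Step 4: convergence.* Each orbit stays in a compact sublevel set of $\Lambda$. Any limit point $\bar x$ satisfies $\Lambda(F(\bar x))=\Lambda(\bar x)$, so $\bar x=x^*$. The continuous functions $\Lambda\circ F^t$ therefore decrease pointwise to $\Lambda(x^*)$. By Dini's theorem they do so uniformly on compact sets. Since $\Lambda$ is coercive with a unique minimizer, (c) follows. $\square$

### A.3. Proofs in Section 4.

Put $g_i(\mu,z):=\mu_i\partial_iG(\mu,z)/G(\mu,z)$. These numbers are nonnegative and sum to one.

**Lemma A.1.** *For each $\varepsilon>0$ there is $K$ such that $\lambda_i\le e^{-K}\max_j\lambda_j$ implies $\sigma_i(\lambda,z)\le\varepsilon$.*

*Proof.* Normalize $\max_l\lambda_l=\lambda_j=1$, and let $c=\sigma(\lambda,z)$ and $\mu=\lambda\beta(c)$. Let $\hat\mu$ be $\mu$ with its $i$-th coordinate multiplied by $e^K$. Both $|\mu|$ and $|\hat\mu|$ lie between $\min_l\beta_l(\bar y)$ and $\sum_l\beta_l(0)$. By log-convexity and the bounds on $G$,
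$$Kg_i(\mu,z)\le\log G(\hat\mu,z)-\log G(\mu,z)\le C_0,$$
where $C_0$ depends only on the primitives.

If $c_i>\varepsilon$, then (2) gives
$$u_j'(\bar y)\le\lambda_iu_i'(c_i)+h_i'(c_i)G(\mu,z)g_i(\mu,z)\le e^{-K}u_i'(\varepsilon)+h_i'(0)M|\mu|\,C_0/K.$$
This is impossible for large $K$. $\square$

For $\ell=\log\lambda$, define
$$\Psi:=\sum_i\big(\ell_i-\min_j\ell_j\big)/\delta_i.$$
This is a function of $x=[\lambda]$, and it lies between two positive multiples of $\|x\|$.

**Lemma A.2.** *Under Assumption 4.1 there are $\kappa>0$, $\gamma<1$ and $C_1,C_2<\infty$ such that $V:=e^{\kappa\Psi}$ satisfies $Q^tV\le C_1\gamma^tV+C_2$ for all $t$.*

*Proof.* Put $\ell_t=\log\lambda_t$ and $\omega_{it}=\log(\beta_i(0)\theta_{i,t+1})$. Then
$$\ell_{i,t+1}=\ell_{it}+\omega_{it}-h_i(c_{it}),$$
and these increments are bounded in absolute value by a constant $B$. Let $S=\sum_i1/\delta_i$ and $W_{iN}=\sum_{t<N}\omega_{it}$. Concavity gives $h_i(c)\ge\delta_ic$ on $[0,\bar y]$, so
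$$\sum_i\frac{\ell_{iN}-\ell_{i0}}{\delta_i}\le\sum_i\frac{W_{iN}}{\delta_i}-\sum_{t<N}y(Z_t).\tag{8}$$

Fix $\varepsilon>0$. By Lemma A.1, choose $K$ so that $h_i(c_{it})\le\varepsilon$ whenever $\max_j\ell_{jt}-\ell_{it}\ge K$. Suppose that $\max_i\ell_{i0}-\min_i\ell_{i0}\ge K+3NB$, and let $j$ minimize $\ell_{jN}$. For all $t\le N$,
$$\ell_{jt}\le\min_i\ell_{i0}+2NB\qquad\text{and}\qquad\max_i\ell_{it}\ge\max_i\ell_{i0}-NB.$$
Hence $h_j(c_{jt})\le\varepsilon$ throughout, and
$$\min_i\ell_{iN}\ge\min_i\ell_{i0}+\min_iW_{iN}-N\varepsilon.\tag{9}$$
By (8) and (9), $\Psi(X_N)-\Psi(X_0)\le Y_N$, where
$$Y_N:=\sum_i\frac{W_{iN}-\min_lW_{lN}}{\delta_i}-\sum_{t<N}y(Z_t)+SN\varepsilon.$$

The variable $Y_N$ is bounded and depends only on the shocks. By the law of large numbers and bounded convergence, for every $z$,
$$\frac1N\,\mathbb E_zY_N\to\sum_i\frac{a_i-\underline a}{\delta_i}-\sum_{z'}\pi(z')y(z')+S\varepsilon.$$
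The limit is negative for small $\varepsilon$. Fix such an $\varepsilon$, then $N$ with $\max_z\mathbb E_zY_N<0$, and then $\kappa>0$ so small that $\gamma_0:=\max_z\mathbb E_ze^{\kappa Y_N}<1$.

We have shown that $Q^NV\le\gamma_0V$ outside a compact set. Since $\Psi$ has bounded increments, $Q^NV\le\gamma_0V+D$ everywhere for some $D$, and $Q^tV$ is at most a constant times $V$ for $t<N$. Iterating gives the claim with $\gamma=\gamma_0^{1/N}$. $\square$

Under Assumption 4.2, let $F$ and $x^*$ be as in Theorem 3.1 for the pair $(z^\circ,\xi^\circ b(z^\circ,z^\circ))$.

**Lemma A.3.** *Let Assumption 4.2 hold, let $\mathsf D\subset\mathbb R^{n-1}$ be compact, and let $\varepsilon>0$. For every sufficiently large $T$ and every $Z_0$, there is an event of positive probability, determined by the shocks up to date $T$, on which $Z_T=z^\circ$ and $\|X_T-x^*\|<\varepsilon$ for all $X_0\in\mathsf D$.*

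*Proof.* Since $P$ is irreducible and $P(z^\circ,z^\circ)>0$, there is $T_0$ with $P^{T_0}(z,z^\circ)>0$ for all $z$. Increments are bounded, so $X_{T_0}$ lies in a compact set $\mathsf D'$. By Theorem 3.1(c), for all large $T$ the set $F^{T-T_0}(\mathsf D')$ lies within $\varepsilon/2$ of $x^*$.

Consider the event that $Z_t=z^\circ$ for $T_0\le t\le T$ and $\|[\xi_t]-[\xi^\circ]\|<\zeta$ for $T_0<t\le T$. It has positive probability. By (3) and the uniform continuity of $F$ on compact sets, it has the required property when $\zeta$ is small. $\square$

*Proof of Theorem 4.1.* (a) The moment bound follows from Lemma A.2, after adjusting $\kappa$. A Feller chain with tight marginal distributions has a stationary distribution, by the Krylov–Bogolyubov theorem.

(b) By Lemma A.2 and Fatou's lemma,
$$\liminf_t\big(V(X_t)+V(\tilde X_t)\big)<\infty\quad\text{almost surely}.\tag{10}$$
Fix an integer $R$ and $\varepsilon>0$. From any state with $V(X_t)+V(\tilde X_t)\le R$, Lemma A.3 gives a probability, bounded below, that both paths are within $\varepsilon$ of $x^*$ a fixed number of periods later. By the conditional Borel–Cantelli lemma, this happens infinitely often, almost surely, on the event that such states are visited infinitely often. Now let $R\to\infty$ and $\varepsilon\to0$ along sequences.

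(c) By Assumption 4.3, there are $\alpha,\zeta>0$ such that the law of $[\xi]-[\xi^\circ]$ dominates $\alpha$ times Lebesgue measure on the ball of radius $2\zeta$ about zero. Choose $\varepsilon$ so that $\|x-x^*\|<\varepsilon$ implies $\|F(x)-x^*\|<\zeta$. From such a state $(x,z^\circ)$, with probability $P(z^\circ,z^\circ)$ the next state is
$$\big(F(x)+[\xi]-[\xi^\circ],\ z^\circ\big).$$
Its law therefore dominates a fixed positive multiple of $\nu_0$, the uniform distribution on $\{\|x'-x^*\|<\zeta\}\times\{z^\circ\}$.

Take $R>4C_2$. By Lemma A.3, for every large $T$ the kernel $Q^T$ dominates a positive multiple of $\nu_0$, uniformly on $\{V\le R\}$. For large $T$, Lemma A.2 also gives $Q^TV\le V/2+C_2$. So Theorem A.1 applies to $Q^T$. Every stationary distribution of $Q$ is stationary for $Q^T$, which gives uniqueness. The total variation distance to $\nu$ is nonincreasing in $t$, so the geometric bound extends from multiples of $T$ to all dates. $\square$

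*Proof of Proposition 4.1.* Under a stationary distribution, $(X_t-X_0)/t$ is bounded and tends to zero in probability. The increments of $X_t$ therefore have mean zero. The marginal law of $Z_t$ is $\pi$, so the number $a_i-\mathbb Eh_i(c_{it})$ is the same for all $i$.

Since consumption is positive, this number is less than $\underline a$. Thus $\mathbb Eh_i(c_{it})>a_i-\underline a$, and Jensen's inequality gives the first claim. If $h_i(c)=\delta_ic$, dividing by $\delta_i$ and summing gives Assumption 4.1. The converse is Theorem 4.1(a). $\square$

*Proof of Theorem 4.2.* Fix $z$ and write $w=\Phi(x,z)=\log(\mu_1/\mu_2)$. Dividing (2) by $G$ gives
$$h_1'(c_1)\Big(A_1(c_1)\frac{\mu_1}{G}+g_1\Big)-h_2'(c_2)\Big(A_2(c_2)\frac{\mu_2}{G}+g_2\Big)=0,\qquad c_2=y(z)-c_1.\tag{11}$$
The ratios $\mu_i/G$ and the numbers $g_i$ depend only on $w$. By Lemma 2.1(a), $\mu_1/G$ is strictly increasing in $w$ and $\mu_2/G$ is strictly decreasing. Log-convexity makes $g_1=1-g_2$ nondecreasing in $w$. So the left side of (11) is strictly increasing in $w$. By Condition 2.1, it is strictly decreasing in $c_1$.

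For two states $x$ and $\tilde x$, the differences $w-\tilde w$ and $c_1-\tilde c_1$ therefore have the same sign, or both vanish. The same is then true of the three terms on the right of
$$x-\tilde x=(w-\tilde w)+\big(h_1(c_1)-h_1(\tilde c_1)\big)+\big(h_2(\tilde c_2)-h_2(c_2)\big).$$
Consequently $|\Phi(x,z)-\Phi(\tilde x,z)|<|x-\tilde x|$ whenever $x\ne\tilde x$.

By (3), $|X_t-\tilde X_t|$ decreases to a limit. The bound (10) uses only Assumption 4.1. It shows that, almost surely, $(X_t,\tilde X_t,Z_t)$ has a limit point $(x,\tilde x,z)$. Both $|x-\tilde x|$ and $|\Phi(x,z)-\Phi(\tilde x,z)|$ equal the limiting distance, so that distance is zero.

Finally, any two stationary distributions have the marginal $\pi$ on $\mathsf Z$. Start two paths from them with the same $Z_0$ and the same shocks. The paths merge, so the distributions agree on bounded Lipschitz functions and are equal. $\square$

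### A.4. Proofs in Section 5.

We first solve some static problems and then embed them in an infinite-horizon economy.

Let $\Delta$ be the unit simplex in $\mathbb R^3$. A *stage* is a list $(p_i,f_i)_{i=1}^3$ of nondecreasing functions on $[0,1]$, with $p_i$ affine and $f_i$ concave and $C^1$. Put
$$\Omega(w):=\min_{r\in\Delta}\sum_i\exp\big(w_i-f_i(r_i)\big)\qquad(w\in\mathbb R^3).$$
The function $\Omega$ is continuous and strictly increasing in each coordinate. As part of the definition of a stage, we require that $s\mapsto\Omega(\ell-p(s))$ have a unique minimizer $s(\ell)$ on $\Delta$ for every $\ell\in\mathbb R^3$.

The *stage map* sends $[e^\ell]$ to $[e^{\ell-p(s(\ell))}]$, and it is continuous. It is unchanged if one constant is added to all three $p_i$, or to all three $f_i$. The vectors $s$ and $r$ will be the shares of a harvest and of the lean season that follows it.

**Lemma A.4.** *On any compact set, each of the following maps is a uniform limit of stage maps:*

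- (a) *$(x_1,x_2)\mapsto(\Xi(x_2),x_2)$ and $(x_1,x_2)\mapsto(x_1,\Xi(x_1))$, where $\Xi$ is any decreasing homeomorphism of $\mathbb R$;*
- (b) *$(x_1,x_2)\mapsto\big(\frac{x_1+x_2}2,\frac{x_1+x_2}2\big)$.*

*Proof.* For (b), take $p_1(s)=p_2(s)=R(s-\frac12)$, $p_3=0$ and $f_i=0$. The unique minimizer has $s_3=0$, so $x_1+x_2$ is preserved. If $R>|x_1-x_2|$, the minimizer equalizes the first two weights.

For (a), it suffices by symmetry to treat the first map. Let $\chi=\Xi^{-1}$. Choose $L$ so that $\chi(L)+1<x_2<\chi(-L)-1$ on the given compact set. Put $C=\int_{-L}^Le^{-\chi(v)}dv$, and define $f_1:[0,1]\to[-L,L]$ by
$$\int_{-L}^{f_1(r)}e^{-\chi(v)}dv=Cr.$$
Then $f_1'=Ce^{\chi(f_1)}$, so $f_1$ is increasing, concave and $C^1$. For $R>2$, set
$$f_2(r)=\frac rR-\log(RC),\qquad f_3=-2\log R,$$
$$p_1(s)=R\big(s-\tfrac12\big),\qquad p_2=0,\qquad p_3(s)=\big(s-\tfrac12\big)/R.$$

Any joint minimizer $(s,r)$ has $s_2=0$ and $r_3=0$, because $p_2$ and $f_3$ are constant. What remains is to minimize
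$$e^{\ell_1-R(s_1-1/2)-f_1(r_1)}+RC\,e^{\ell_2-(1-r_1)/R}+R^2e^{\ell_3+(s_1-1/2)/R}$$
over $(s_1,r_1)\in[0,1]^2$. This function is strictly convex, so we have defined a stage. The new relative weights are
$$x_1'=x_1-(R+R^{-1})\big(s_1-\tfrac12\big),\qquad x_2'=x_2-R^{-1}\big(s_1-\tfrac12\big).$$
The two first-order conditions reduce to
$$x_1'=f_1(r_1),\qquad \chi(x_1')=x_2'-(1-r_1)/R.\tag{12}$$

If $R>2(L+|x_1|)$, the first equation determines $s_1\in(0,1)$ as a continuous function of $r_1\in[0,1]$. The right side of the second equation is within $2/R$ of $x_2$. Its left side runs from $\chi(-L)$ to $\chi(L)$ as $r_1$ runs from $0$ to $1$. Hence (12) has an interior solution, which must be the minimizer. It satisfies $|x_2'-x_2|\le1/R$ and $|\chi(x_1')-x_2|\le2/R$. Let $R\to\infty$. $\square$

**Lemma A.5.** *Let three stages $(p^j,f^j)$, $j=1,2,3$, be given. For all small $\varepsilon>0$ and all $N\in\mathbb N$, there is a seasonal economy with $\xi\equiv1$ and cycle length $6N$ that satisfies Condition 2.1 and has the following properties.*

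- (a) *$k_i\le1$, and $(c_0\varepsilon)^{1/N}\le\beta_i\le\varepsilon^{1/N}$ for a constant $c_0>0$ independent of $\varepsilon$ and $N$.*
- (b) *As $\varepsilon\to0$, the map $X_0\mapsto X_{6N}$ converges to the composition of the three stage maps, uniformly on compact sets and uniformly in $N$.*

*Proof. Step 1: placing three functions at three scales.* Let $\phi$ be concave, nondecreasing and $C^1$ on $[0,1]$. Let $\hat\phi$ be the extension of $\phi-\phi(0)$ to $[0,\infty)$ whose derivative falls linearly to zero on $[1,2]$ and vanishes afterwards. Let $\upsilon$ be the extension of the function $2c/3$ obtained in this way, so that $\upsilon=1$ on $[2,\infty)$.

For a triple $\phi=(\phi^1,\phi^2,\phi^3)$ of such functions, put
$$o^1=\phi^1(0),\qquad o^j=\phi^j(0)-\phi^{j-1}(0)-\hat\phi^{j-1}(2)\quad(j=2,3).$$
By adding constants common to all agents, we may assume that every $o^j$ is positive for each of the triples $p_i=(p_i^j)_j$ and $f_i=(f_i^j)_j$. Define
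$$\Sigma_\varepsilon\phi(c):=\sum_{j=1}^3\Big(o^j\upsilon(\varepsilon^{2j-1}c)+\hat\phi^j(\varepsilon^{2j}c)\Big).$$
This function is concave, nondecreasing and $C^1$. It vanishes at zero and is bounded uniformly in $\varepsilon$.

At $c=s\varepsilon^{-2j}$ with $s\in[0,1]$, the terms with index above $j$ are $O(\varepsilon)$. The terms with index below $j$, and the term containing $o^j$, attain their maxima once $s\ge2\varepsilon$. Hence, uniformly in $s\in[0,1]$,
$$\Sigma_\varepsilon\phi(s\varepsilon^{-2j})\le\phi^j(s)+O(\varepsilon),\quad\text{with equality up to }O(\varepsilon)\text{ if }s\ge2\varepsilon.\tag{13}$$

*Step 2: the economy.* Let $\tau(c)=2\sqrt c-c$ on $[0,1]$, and let $\tau=1$ on $[1,\infty)$. Define
$$p_i^\varepsilon(c):=\Sigma_\varepsilon p_i(c)+\varepsilon^7c,\qquad f_i^\varepsilon(c):=\Sigma_\varepsilon f_i(\varepsilon^{-8}c)+2\log(1/\varepsilon)\,\tau(c),$$
$$\beta_i:=\big(\varepsilon e^{-p_i^\varepsilon}\big)^{1/N},\qquad k_i:=\exp\big(-2p_i^\varepsilon-f_i^\varepsilon\big).$$
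For $j=1,2,3$ in turn, the endowment equals $\varepsilon^{-2j}$ for $N$ periods (harvest $j$) and then $\varepsilon^{8-2j}$ for $N$ periods (lean season $j$). Thus $\bar y=\varepsilon^{-6}$.

Claim (a) and parts (i), (ii) and (iv) of Condition 2.1 are immediate. For part (iii), note that
$$A_i=N\,\frac{k_i}{\beta_i}\Big(2+\frac{(f_i^\varepsilon)'}{(p_i^\varepsilon)'}\Big).$$
The ratio $k_i/\beta_i$ is strictly decreasing. The last factor is nonincreasing, because $(p_i^\varepsilon)'$ is constant on $[0,1]$, while $(f_i^\varepsilon)'$ is nonincreasing and vanishes on $[1,\infty)$.

*Step 3: bounds on the loss.* Take any sequence $\varepsilon\to0$, with arbitrary $N=N(\varepsilon)$. Start the economy at the beginning of harvest $j$, with log weights converging to $\ell$. Put $S=\sum_{t<N}\varepsilon^{t/N}$, and let $\Omega$ belong to stage $j$. All error terms below are uniform in $N$.

For any allocation, let $s\in\Delta$ be the vector of average harvest shares, and let $d_i$ be the average of $p_i^\varepsilon(c_{it})$ over the harvest. Since $p_i^j$ is affine, (13) gives
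$$d_i\le p_i^j(s_i)+o(1).\tag{14}$$
In a lean season, $c_{it}\le\varepsilon^2$. Both $p_i^\varepsilon(c_{it})$ and $\log(1/\varepsilon)\tau(c_{it})$ are then $o(1)$. So, after $t\le N$ periods of the lean season, the weights are
$$\varepsilon^{1+t/N}\exp\big(\ell_i-d_i+o(1)\big).\tag{15}$$
By (13), a lean share $r_i$ gives $k_i\ge\exp(-f_i^j(r_i)-o(1))$. Counting only the lean season, every allocation therefore has
$$\text{loss}\ \ge\ \varepsilon S\,(1-o(1))\,\Omega(\ell-d).\tag{16}$$

For an upper bound, fix strictly positive $s',r'\in\Delta$, and use these shares throughout the harvest and the lean season respectively. During the harvest, each agent consumes at least one unit when $\varepsilon$ is small. Then $k_i\le\varepsilon^2$, and the harvest contributes $O(\varepsilon^2S)$. By (a), all dates after the lean season contribute at most a constant times $\varepsilon^2\sum_{t\ge0}\varepsilon^{t/N}$, which is $O(\varepsilon^2S)$. The equality case of (13) now gives
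$$\text{loss}\ =\ \varepsilon S\Big(\sum_i\exp\big(\ell_i-p_i^j(s_i')-f_i^j(r_i')\big)+o(1)\Big).\tag{17}$$

*Step 4: convergence.* Let $(s,d)$ belong to the efficient allocation. These vectors are bounded, so pass to a subsequence along which $(s,d)\to(s^0,d^0)$. By (14), $d^0\le p^j(s^0)$. Strictly positive shares are dense in $\Delta$, so (16) and (17) give
$$\Omega(\ell-d^0)\le\min_{s'\in\Delta}\Omega\big(\ell-p^j(s')\big)\le\Omega\big(\ell-p^j(s^0)\big).$$
Since $\Omega$ is strictly increasing, this forces $d^0=p^j(s^0)$ and $s^0=s(\ell)$.

By (15), the relative weights at the end of the lean season converge to the image of $[e^\ell]$ under the stage map. Apply this to $j=1,2,3$ in succession. The sequences of initial weights and of $N$ were arbitrary, and the stage maps are continuous, so (b) follows. $\square$

*Proof of Theorem 5.1.* Choose a Lipschitz function $\tilde\varphi$ within $\eta/2$ of $\varphi$, with values in a compact subinterval of $(-1,1)$. Extend it to $\mathbb R$ by constants. Let $K>0$ exceed twice its Lipschitz constant. Then
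$$\Xi_1(v):=-Kv\qquad\text{and}\qquad\Xi_2(v):=2\tilde\varphi(-v/K)-v$$
are decreasing homeomorphisms of $\mathbb R$.

Apply the first map of Lemma A.4(a) with $\Xi_1$, then the second with $\Xi_2$, and then the average:
$$(x_1,x_2)\mapsto(-Kx_2,\,x_2)\mapsto\big(-Kx_2,\ 2\tilde\varphi(x_2)+Kx_2\big)\mapsto\big(\tilde\varphi(x_2),\tilde\varphi(x_2)\big).$$
By Lemma A.4, this composition can be approximated uniformly on $[-1,1]^2$ by a composition of three stage maps. Lemma A.5 then gives (4) for all small $\varepsilon$ and all $N$. Taking $N=\lceil1/\varepsilon\rceil$ gives $\beta_i>1-\eta$ for small $\varepsilon$.

Now fix this economy, and let $\bar\beta=\max_i\beta_i(0)<1$. Let $\xi$ be supported in $[e^{-\zeta},e^\zeta]^3$, where $\bar\beta e^\zeta<1$. Condition 2.1 still holds. Since $k_i\le1$, replacing $\xi$ by one changes the loss of any allocation by at most
$$|\lambda|\sum_t\bar\beta^t(e^{\zeta t}-1).$$
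This bound tends to zero with $\zeta$. In the economy without shocks, conditioning on the $\xi_t$ is mere randomization and cannot reduce the loss. Hence $J$ and $G$ converge locally uniformly to their unperturbed versions as $\zeta\to0$.

The minimizer in (1) is unique, so $\sigma$ and $\Phi$ also converge locally uniformly. By (3), $X_{6N}$ converges to its unperturbed value, uniformly over $X_0\in[-1,1]^2$ and over realizations. The conditions in (4) are strict and the square is compact, so they persist. $\square$

*Proof of Corollary 5.1.* (a) Take disjoint closed intervals $I_1,\dots,I_K\subset[-1,1]$ of positive length. Let $\varphi$ equal the midpoint of $I_l$ on $I_l$, and let $\eta$ be less than half of each length. Let the coordinates of $\xi$ be independent and uniform on a small interval centered at one. The survival indices are equal, every state is balanced with $\xi^\circ=(1,1,1)$, and Assumption 4.3 holds.

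By (4), each square $I_l\times I_l$ is mapped into itself over a cycle, whatever the shocks. The Feller kernel $Q^{6N}$ therefore has a stationary distribution on that square, at the initial season. Averaging it over the cycle gives a stationary distribution for $Q$. These $K$ distributions are distinct, because their restrictions to the initial season have disjoint supports.

(b) Let $I_0=[-\frac12,-\frac14]$ and $I_1=[\frac14,\frac12]$. Let $\varphi$ send the two endpoints of each interval to $-1$ and $1$, and take $\eta=\frac12$. Assumption 4.1 holds because the survival indices are equal. Write $\Pi$ for the map $X_0\mapsto X_{6N}$, which sends the square into itself.

Call a path in the square a *crossing* if its second coordinate takes values both below $-\frac12$ and above $\frac12$. For $l=0,1$, every crossing has a subpath that traverses the strip $\{x_2\in I_l\}$ from edge to edge while staying inside it. By (4), the image of that subpath under $\Pi$ is again a crossing.

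By induction, for every $T$ and every word $(l_0,\dots,l_{T-1})\in\{0,1\}^T$, some point $x$ of the square satisfies $(\Pi^tx)_2\in I_{l_t}$ for all $t<T$. Orbits with different words are at distance at least $\frac12$ at some date before $T$. There are thus $2^T$ separated orbits of length $T$, and the topological entropy is at least $\log2$. $\square$
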